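# Transportability in effect measure for censored failure times: a classification of the smooth, coherent, time-scale-invariant conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an index trial and an external study share a treatment, an effect measured against that treatment can be transported to construct the arm missing from the index trial. We ask which transportability conditions are available for a failure-time outcome. We work in continuous time, with hazards bounded above and away from zero, and treat a condition as a map from three observed survival curves to the missing one. We require the map to respect null effects, to be coherent across populations and comparators, to commute with administrative censoring and changes of time scale, and to depend smoothly and continuously on the hazards. We prove that, near triples of equal curves, every such map is determined by one exponent and one increasing function. Exponent one gives contrasts of risks, and exponent zero gives hazard ratios in transformation models. Only exponent zero can produce a valid survival curve from every triple, and compatibility with delayed entry then singles out the ordinary time-varying hazard ratio. Only exponent one permits uniformly consistent estimation without smoothness of the hazards in time. Hence no condition in this class has both properties.

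**Key words:** external comparators; transportability of effect measures; failure-time outcomes; hazard ratio; variation independence

## 1 INTRODUCTION

Two treatments that were never studied together can be compared if each was studied against a common third treatment. Ung et al. [1] formalized this design for outcomes measured once. Under *transportability in effect measure*, the effect of the external treatment relative to the common one is carried over to the population of an index trial. They left failure-time outcomes and censoring for future work.

For such outcomes, the choice of effect measure is an obstacle. Robertson et al. [2] transport the risk ratio and note that the resulting risk curve need not be monotone. They also consider the survival ratio and the hazard ratio. In continuous time the hazard ratio always yields a valid curve, but it requires estimating rates, and its causal interpretation is disputed [3,4]. For a binary outcome, the odds ratio always yields a probability and requires only three proportions. One would like a measure that does the same for whole survival curves.

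In this paper, we determine the form of every transportability condition that meets five requirements, stated in Section 3.2. The requirements allow the transported risk to depend nonlinearly on the entire past of all three observed curves. Nevertheless, near triples of equal curves, only power and logarithmic contrasts of a transformed hazard can occur (Theorem 1). A condition that always yields a valid curve must be a hazard ratio in a transformation model (Theorem 2). A condition that is uniformly estimable without smoothness in time must be a contrast of risks (Theorem 3). The desired analogue of the odds ratio therefore does not exist in this class.

Earlier work studies scalar outcomes or particular conditions. For scalars, coherent contrasts are differences on a link scale, by classical results on functional equations [5]. Their variation independence and transportability are examined in [6,7]. In difference-in-differences analyses, Roth and Sant'Anna [8] characterize when parallel trends in means holds on every outcome scale. Other proposals use ranks [9], links applied to distribution functions [10], odds ratios [11], or hazards [12]. The transformation models that appear below are those of [13], and the power family is the analogue of Amari's representations of densities [14]. Deriving statistical structure from invariance goes back to Čencov [15], and our use of distribution kernels follows [16]. To our knowledge, the classification and the resulting characterization of the hazard ratio are new. All proofs are in the Supplement.

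## 2 SAMPLING AND DATA STRUCTURE

We use the non-nested design of [1]. An index trial ($S=1$) assigns treatment $A\in\{0,1\}$, and an external study ($S=0$) assigns $A\in\{0,2\}$. Let $X$ denote baseline covariates and $Y$ a failure time. We observe $O=(X,S,A,\widetilde Y,\Delta)$, where $\widetilde Y$ is the earlier of failure and censoring and $\Delta$ indicates failure. Follow-up ends at time $\tau$.

We describe survival curves by their cumulative hazards. Let $V_\tau$ be the Banach space of Lipschitz functions on $[0,\tau]$ that vanish at $0$, with norm $\|u\|=\operatorname{ess\,sup}|u'|$. The open convex cone
$$\mathcal L_\tau=\{F\in V_\tau:\operatorname{ess\,inf}F'>0\}$$
consists of the cumulative hazards whose hazard is bounded above and away from zero.

## 3 IDENTIFICATION

### 3.1 Causal model and estimands

Let $Y^a$ be the potential failure time under treatment $a$. Let $\Lambda_{s,a}(\cdot\mid x)\in\mathcal L_\tau$ be its cumulative hazard given $S=s$ and $X=x$. The estimands are the risks in the index population,
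$$\mu_a(t)=\Pr[Y^a\le t\mid S=1]=\mathrm E\big[1-e^{-\Lambda_{1,a}(t\mid X)}\mid S=1\big],\qquad a=1,2.$$

### 3.2 Identifiability conditions

We assume consistency and no study engagement effects. Within each study, we assume exchangeability in distribution and positivity for treatment, and censoring that is independent given $(X,A)$ and leaves a positive probability of complete follow-up. We also assume that the external population covers the covariate patterns of the index population.

These standard conditions identify $\Lambda_{1,1}$, $\Lambda_{1,0}$, $\Lambda_{0,0}$ and $\Lambda_{0,2}$. A transportability condition supplies the remaining curve:
$$\Lambda_{1,2}(\cdot\mid x)=T\big(\Lambda_{1,0}(\cdot\mid x),\,\Lambda_{0,0}(\cdot\mid x),\,\Lambda_{0,2}(\cdot\mid x)\big).$$
We fix $x$ and abbreviate this as $D=T(F,G,H)$. In words, $D$ is to $F$ as $H$ is to $G$.

Familiar formulas can fail to give a survival curve, so we allow $T$ to be partially defined. A *rule* consists, for each $\tau>0$, of a map $T$ into $\mathcal L_\tau$ from an open subset of $\mathcal L_\tau^3$ containing the *diagonal* $\{(G,G,G)\}$. A rule is *admissible* if it satisfies the following five conditions. The identities in R1 and R2 are required whenever their terms are defined.

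**(R1)** *Null cases.* $T(F,G,G)=F$ and $T(G,G,H)=H$.

An absent effect is transported as an absent effect. If the common arms agree, the external curve is used unchanged.

**(R2)** *Coherence.*
$$T\big(F_2,F_1,T(F_1,G,H)\big)=T(F_2,G,H),\qquad T\big(T(F,G,H_1),H_1,H_2\big)=T(F,G,H_2).$$

The answer is unchanged by passing through an intermediate population or an intermediate treatment. The first identity holds for any rule obtained by equating an effect measure across populations. The second lets effects be chained, as indirect comparisons require.

**(R3)** *Administrative censoring.* Restricting a triple in the domain to $[0,t]$ gives a triple in the domain, and $T$ commutes with this restriction.

Thus the risk at time $t$ can be transported without follow-up beyond $t$.

**(R4)** *Time-scale invariance.* If $T(F,G,H)$ is defined and $h:[0,\sigma]\to[0,\tau]$ is an increasing bi-Lipschitz bijection, then $T(F\circ h,G\circ h,H\circ h)$ is defined and equals $T(F,G,H)\circ h$.

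The Kaplan–Meier estimator and the Cox model have this invariance.

**(R5)** *Regularity.* $T$ is infinitely Fréchet differentiable. Each diagonal point has a neighborhood within which almost-everywhere convergence of the three hazards implies pointwise convergence of $T$.

These conditions exclude some known proposals. Changes-in-changes [9] and normalized density ratios [11] use later follow-up and so violate R3. Ratios of restricted mean survival times violate R4.

### 3.3 Classification of admissible rules

For a real number $p$ and a smooth function $k:(0,\infty)\to\mathbb R$ with $k'>0$, define
$$\Phi(F)=\begin{cases}k\circ F,&p=1,\\ \log\,(k\circ F)',&p=0,\\ \{(k\circ F)'\}^p/p,&\text{otherwise.}\end{cases}$$

**Theorem 1.** *For every admissible rule there are $p$ and $k$ such that, for every $\tau$ and all triples in a neighborhood of the diagonal, $D=T(F,G,H)$ satisfies*
$$\Phi(D)-\Phi(F)=\Phi(H)-\Phi(G)\quad\text{almost everywhere on }(0,\tau].\tag{1}$$
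*The exponent $p$ is unique, and $k$ is unique up to an increasing affine transformation. If $p\ne1$, then $k(0+)$ is finite, so we may take $k(0)=0$. In every case (1) determines $D$.*

*Conversely, let $\kappa$ be smooth on $[0,\infty)$, with $\kappa(0)=0$ and $\kappa'>0$. Then (1) defines an admissible rule for $k=\kappa$ and any $p$, and also for $k=\log\kappa$ and $p=1$.*

The two directions differ only in the behavior allowed for $k$ at zero risk. The familiar measures fit into the family as follows.

| Effect measure, allowed to vary with time | $p$ | $k(x)$ |
|---|---|---|
| Risk difference | 1 | $1-e^{-x}$ |
| Risk ratio | 1 | $\log(1-e^{-x})$ |
| Odds ratio | 1 | $\log(e^x-1)$ |
| Survival ratio, or hazard difference | 1 | $x$ |
| Hazard ratio | 0 | $x$ |
| Hazard ratio given a unit exponential frailty | 0 | $e^x-1$ |

Theorem 1 shows that, near the diagonal, the transported hazard depends on the past only through the current risks. It also shows that populations and treatments play symmetric roles there, since $T(F,G,H)=T(H,G,F)$. Neither property was assumed.

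### 3.4 Rules without testable restrictions

A transportability condition restricts the observed data by requiring the three identified curves to lie in the domain of $T$. We call a rule *unrestricted* if its domain is all of $\mathcal L_\tau^3$ for every $\tau$. We also consider one further property.

**(R6)** *Delayed entry.* For $0<s<\tau$, $T$ commutes with the map $F\mapsto F(s+\cdot)-F(s)$, which conditions on survival to time $s$.

**Theorem 2.** *An unrestricted admissible rule has $p=0$ and $k(\infty)=\infty$, and for all triples*
$$k\{D(t)\}=\int_0^t\frac{(k\circ F)'(u)\,(k\circ H)'(u)}{(k\circ G)'(u)}\,du.\tag{2}$$
*Every smooth increasing diffeomorphism $k$ of $[0,\infty)$ gives such a rule. Exactly one unrestricted admissible rule satisfies R6, namely the hazard ratio rule $D'=F'H'/G'$.*

The exponent is determined near the diagonal. Consequently, any attempt to repair the risk ratio by changing it only where it gives an invalid curve must break one of R1–R5.

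Validity for all triples has a cost, because the direction of an effect can be lost.

**Corollary 1.** *Let $T$ be admissible. If $p=1$, then near the diagonal $D(t)-F(t)$ has the sign of $H(t)-G(t)$ at every $t$. If $p\neq1$, then for every $G$ and $t\in(0,\tau]$ there are $F,H$ arbitrarily close to $G$ such that $H<G$ throughout $(0,\tau]$ but $D(t)>F(t)$.*

## 4 ESTIMATION

### 4.1 Uniform consistency

A second cost appears even in randomized trials without covariates or dropout. Suppose that each of the three arms provides $n$ independent observations of $\min(Y,\tau)$. Fix $G_0\in\mathcal L_\tau$ and $t\in(0,\tau]$, and let $\mathcal B_\delta$ be the closed ball of radius $\delta$ about $G_0$ in $V_\tau$. The minimax error for the transported risk is
$$\mathcal R_n(\delta)=\inf_{\widehat\mu}\ \sup_{F,G,H\in\mathcal B_\delta}\mathrm E\,\big|\widehat\mu-\{1-e^{-T(F,G,H)(t)}\}\big|.$$
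The ball constrains the size of the hazards, but not their smoothness in time.

**Theorem 3.** *Let $T$ be admissible and let $\delta>0$ be sufficiently small. If $p=1$, then $\mathcal R_n(\delta)=O(n^{-1/2})$. If $p\ne1$, then $\inf_n\mathcal R_n(\delta)>0$. In particular, no unrestricted admissible rule permits uniformly consistent estimation of the transported risk over $\mathcal B_\delta^3$.*

The lower bound uses the weak-convergence argument of Le Cam and Schwartz [17]. In [1], using the common arm costs an additional variance term. Here, using it through an unrestricted admissible rule requires further assumptions on the hazards before any uniform rate is possible.

### 4.2 An augmented weighting estimator for the hazard ratio rule

When the hazards can be estimated well enough, the standard cross-fitted one-step construction [18] restores root-$n$ inference. Index the three arms by $j\in\{(1,0),(0,0),(0,2)\}$, with conditional hazards $\lambda_j(u\mid x)$ and signs $\sigma_j=1,-1,1$, respectively. Define
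$$\lambda_*=\frac{\lambda_{1,0}\lambda_{0,2}}{\lambda_{0,0}},\qquad r(x)=1-e^{-\int_0^t\lambda_*(u\mid x)du},\qquad \alpha_j=\sigma_j\frac{\pi\,(1-r)\,\lambda_*}{\lambda_j\,q_j},$$
where $\pi(x)=\Pr[S=1\mid X=x]$ and $q_j(u\mid x)=\Pr[(S,A)=j,\ \widetilde Y\ge u\mid X=x]$. With $N(u)=I(\widetilde Y\le u,\Delta=1)$, let
$$m(O)=S\,r(X)+\sum_jI\{(S,A)=j\}\int_0^t\alpha_j(u\mid X)\{dN(u)-I(\widetilde Y\ge u)\lambda_j(u\mid X)\,du\}.$$
Obtain $\widehat m$ by substituting estimates of $\lambda_j$ and $\alpha_j$, cross-fitted over a fixed number of folds. Set $\widehat\mu_2(t)=\sum_i\widehat m(O_i)/\sum_iS_i$.

**Proposition 1.** *Suppose that the hazard ratio rule holds and that the $O_i$ are independent and identically distributed, with $\zeta=\Pr[S=1]>0$. Suppose that $\lambda_j,\widehat\lambda_j,1/\lambda_j,1/\widehat\lambda_j,\alpha_j,\widehat\alpha_j$ are uniformly bounded. If the errors of $\widehat\lambda_j$ and $\widehat\alpha_j$ in $L^2(du\times P_X)$ are $o_P(n^{-1/4})$, then*
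$$\sqrt n\{\widehat\mu_2(t)-\mu_2(t)\}\xrightarrow{D}\mathcal N\big(0,\ \zeta^{-2}\,\mathrm E[\{m(O)-S\mu_2(t)\}^2]\big).$$

## 5 DISCUSSION

Under R1–R5, investigators face a choice that no new effect measure can remove. Contrasts of risks preserve the direction of an effect and can be estimated without smoothing over time, but they restrict the observed data. Hazard ratios impose no such restriction, but they give up both of the other properties.

These results do not say which condition is true in an application, and they do not give the hazard ratio an individual-level causal meaning. They also depend on continuous time. On a fixed finite grid, the odds ratio of discrete hazards is both unrestricted and regularly estimable, although the assumption then depends on the grid.

The same classification applies to two-group, two-period difference-in-differences designs, with groups in place of populations and periods in place of treatments. We have not classified rules for competing events, or rules that are continuous but not smooth.

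## SUPPLEMENT

The proof of Theorem 1 studies the second-order interaction between a small population difference and a small treatment effect. We show that perturbations at different times do not interact, determine the interaction on short intervals, and then integrate it to recover the rule.

### S1 Preliminaries

Fix an admissible rule and a horizon $\tau$, and write $\iota(t)=t$. Let $\mathcal S$ consist of the elements of $V_\tau$ that are smooth on $(0,\tau)$. Let $\mathcal D(J)$ be the smooth functions with compact support in an open interval $J\subset(0,\tau)$, and put $\mathcal D=\mathcal D(0,\tau)$. The letter $C$ denotes a constant.

By R3 and R4, $T$ commutes with composition by any $h\in\mathcal L_\sigma$ with $h(\sigma)\le\tau$. The *reversed rule* $(F,G,H)\mapsto T(H,G,F)$ is also admissible.

For nearby curves, define
$$P_{F,G}=\partial_3T(F,G,G),\qquad \Gamma_F=\partial_1\partial_3T(F,F,F),\qquad\Gamma=\Gamma_\iota.$$
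Reversing the rule exchanges the two arguments of $\Gamma$. Differentiating R1–R4 gives $P_{G,G}=\mathrm{id}$ and
$$P_{F_2,F_1}P_{F_1,G}=P_{F_2,G},\qquad P_{F\circ h,G\circ h}(u\circ h)=(P_{F,G}u)\circ h,\qquad\Gamma_h(v\circ h,w\circ h)=\Gamma(v,w)\circ h.\tag{3}$$
By R1 and Taylor's theorem, uniformly over bounded $v,w\in V_\tau$,
$$T(\iota+\varepsilon v,\iota,\iota+\varepsilon w)=\iota+\varepsilon v+\varepsilon w+\varepsilon^2\Gamma(v,w)+O(\varepsilon^3).\tag{4}$$
We use three facts repeatedly.

**(a)** We have $\|\Gamma(v,w)\|\le C\|v\|\|w\|$. By R3, $\Gamma(v,w)$ and $P_{F,G}u$ on $[0,t]$ depend on $v,w,u$ only through their values on $[0,t]$. In particular, if $v$ or $w$ vanishes on $[0,t-\eta]$, then $|\Gamma(v,w)(t)|\le C\eta\|v\|\|w\|$.

**(b)** If $v_n,w_n$ are bounded in norm and $v_n'\to v'$, $w_n'\to w'$ almost everywhere, then $\Gamma(v_n,w_n)\to\Gamma(v,w)$ pointwise. This follows from R5 and the uniformity in (4).

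**(c)** Any derivative of $T$, evaluated at curves and directions in $\mathcal S$, belongs to $\mathcal S$. To see this, compose it with $\iota+\varepsilon y$, where $y\in\mathcal D$. By R4, the result is the same derivative evaluated at the composed arguments, so it is smooth in $\varepsilon$. Evaluation at a point where $y=1$ proves smoothness near that point.

For $v,w\in\mathcal D$, $u,z\in\mathcal S$, and $h\in\iota+\mathcal D$ close to $\iota$, put
$$L_vu=vu'-\Gamma(v,u),\qquad[v,w]=vw'-v'w,$$
$$\{u,z\}=\Gamma(u,z)-\Gamma(z,u),\qquad\beta(h)u=P_{\iota,h}(u\circ h).$$

**Lemma 1.**

*(i) $L_vL_wu-L_wL_vu=L_{[v,w]}u$.*

*(ii) $Q=\beta(h)$ is a bounded bijection of $V_\tau$ that maps $\mathcal S$ onto $\mathcal S$. Moreover, $Qu$ vanishes on $[0,s]$ exactly when $u$ vanishes on $[0,h(s)]$.*

*(iii) $QL_vu=L_{\hat v}Qu$, where $\hat v=(v\circ h)/h'$, and $Q\{u,z\}=\{Qu,Qz\}$.*

*Proof.* By (3), $\beta(h)\beta(g)=\beta(g\circ h)$. Hence $Q^{-1}=\beta(h^{-1})$, and (ii) follows from (a) and (c).

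The map $E(f)=\beta(\iota+f)u$ is smooth near zero on the $C^1$ functions supported in a fixed compact subinterval of $(0,\tau)$. Its derivative at zero in direction $v$ is $L_vu$. Apply the product identity with $h=\iota+\varepsilon v$ and $g=\iota+\eta w$, and differentiate in both parameters at zero. This gives
$$L_vL_wu=d^2E(0)[v,w]+L_{vw'}u.$$
Antisymmetrizing proves (i). Differentiating $\beta(h)\beta(g)=\beta(h^{-1}\circ g\circ h)\beta(h)$ along $g=\iota+\varepsilon v$ proves the first part of (iii).

The two identities in R2 imply, near the diagonal,
$$T\big(F,G,T(H,G_1,H_1)\big)=T\big(T(F,G,H),G_1,H_1\big),$$
because both sides equal $T(T(F,G,H),H,T(H,G_1,H_1))$. Therefore $\varphi(F)=T(\iota,h,F\circ h)$ satisfies
$$\varphi\big(T(F,\iota,H)\big)=T\big(\varphi(F),h,H\circ h\big)=T\big(\varphi(F),\iota,\varphi(H)\big).$$
We have $\varphi(\iota)=\iota$ and $d\varphi(\iota)=Q$. The mixed derivative at $F=H=\iota$ is thus
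$$Q\Gamma(u,z)+d^2\varphi(\iota)[u,z]=\Gamma(Qu,Qz).$$
Antisymmetrizing completes the proof. ∎

### S2 Perturbations at different times do not interact

**Lemma 2.** *If $v\in\mathcal D$ and $u\in\mathcal S$ vanishes near the support of $v$, then $\Gamma(v,u)=\Gamma(u,v)=0$.*

*Proof.* Fix $t<\tau$. Let $K$ be the closure in $V_\tau$ of the elements of $\mathcal S$ that vanish on $[0,t]$. For $v\in\mathcal D(0,t)$, the operator $L_v$ acts on these elements as $M(v)=-\Gamma(v,\cdot)$. By (a) and (c), $M(v)$ is a bounded operator on $K$ with $\|M(v)\|\le C\|v\|$. Lemma 1 gives $[M(v),M(w)]=M([v,w])$, where the left side is the operator commutator.

Take $w,y\in\mathcal D(0,t)$ with supports of diameter less than $t/4$. Put $w_s=w(\cdot+s)$, on the open interval of $s$ for which $w_s\in\mathcal D(0,t)$. Locally in $s$, choose $e\in\mathcal D(0,t)$ equal to one near all the supports. Then $[e,w_s]=w_s'$, so
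$$\frac{d}{ds}M(w_s)=[M(e),M(w_s)].$$
This linear differential equation has a constant bounded coefficient, so $s\mapsto M(w_s)$ is real analytic.

For an open set of $s$, the supports of $w_s$ and $y$ are disjoint, and there $[M(w_s),M(y)]=0$. By analyticity this also holds at $s=0$. A partition of unity now shows that $M$ vanishes on all brackets. Every $v\in\mathcal D(0,t)$ is a linear combination of brackets, since $2v=[e,\iota v]-[\iota e,v]$ when $e=1$ near the support of $v$. Hence $M=0$.

Applying this also to the reversed rule gives $\Gamma(v,u)=\Gamma(u,v)=0$ whenever $v\in\mathcal D(0,t)$ and $u\in\mathcal S$ vanishes on $[0,t]$. By (b), the same holds for any $v\in\mathcal S$ supported in $[0,t)$. Indeed, cutting $v$ off near zero keeps its norm bounded, because $|v(x)|\le\|v\|x$.

In the general case, partition $v$ so that each piece is supported in an open interval on which $u$ vanishes. Then split $u$ into its parts to the left and to the right of that interval. ∎

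For $y\in\mathcal D(J)$ and $\xi\in C^\infty(J)$, we can therefore define $\Gamma(y,\xi)$ and $\Gamma(\xi,y)$ using any element of $\mathcal S$ that agrees with $\xi$ near the support of $y$. Call $\xi$ *inert on $J$* if
$$\Gamma(y,\xi)=\Gamma(\xi,y)=y\xi'\ \text{ on }J\qquad\text{for all }y\in\mathcal D(J).$$

**Lemma 3.** *If $v,w\in\mathcal D(0,s)$, then $\xi=\Gamma(v,w)$ is inert on $(s,\tau)$.*

*Proof.* For $y\in\mathcal D(s,\tau)$ we have $[y,v]=0$, and $L_yw=0$ by Lemma 2. Thus $L_yL_vw=0$. Since $L_vw=-\xi$ on $(s,\tau)$, this says that $\Gamma(y,\xi)=y\xi'$. The reversed rule, with $v$ and $w$ exchanged, gives $\Gamma(\xi,y)=y\xi'$. ∎

### S3 The interaction on a short interval

Call $J$ *normal* if there are a constant $\theta$ and a smooth $k$ with $k'>0$ such that
$$\big(k'\,\Gamma(v,w)+k''vw\big)'=\theta\,\frac{(k'v)'(k'w)'}{k'}\quad\text{on }J,\qquad v,w\in\mathcal D(J).\tag{5}$$

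We may change the scale of the cumulative hazard. For a smooth increasing diffeomorphism $\kappa$ of $[0,\infty)$, the rule
$$T^\kappa(F,G,H)=\kappa\circ T(\kappa^{-1}\circ F,\kappa^{-1}\circ G,\kappa^{-1}\circ H)$$
is admissible. Write $\kappa_*v=(\kappa'v)\circ\kappa^{-1}$. The chain rule and (3) give
$$\Gamma^\kappa(\kappa_*v,\kappa_*w)\circ\kappa=\kappa'\,\Gamma(v,w)+\kappa''vw.$$
Thus $\kappa_*$ preserves inertness, and (5) says that $\Gamma^k(v,w)'=\theta v'w'$ on $k(J)$. Here a local $k$ is extended to a global diffeomorphism after shrinking $J$ and adding a constant. Since changes of scale compose, they preserve the existence of a normal neighborhood.

We use two standard facts [19, Theorems 2.3.4, 2.3.5 and 5.2.1]. First, a continuous bilinear form on $\mathcal D(J)$ that vanishes on pairs with disjoint supports is locally a finite sum $\sum_j\langle c_j,ab^{(j)}\rangle$, with distributions $c_j$. Second, if its kernel is supported at one point $(t,t)$, it is a finite linear combination of the products $a^{(i)}(t)b^{(j)}(t)$.

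**Lemma 4.** *If a function is inert near $t_0$ and nonzero at $t_0$, then $t_0$ has a normal neighborhood.*

*Proof.* Changing scale with $\kappa'=1/|\xi|$, we may assume that the constant function $1$ is inert on an interval $J\ni t_0$. Write $Ia(t)=\int_0^ta$.

*Step 1: the interaction depends on $v,w$ through $v'w'$.* Suppose that $a,b\in\mathcal D(J)$ and that the support of $a$ lies to the left of that of $b$. Then $Ia$ is constant near the support of $Ib$. By (a), we may cut $Ib$ off beyond any given $t\in J$, so inertness of $1$ gives $\Gamma(Ia,Ib)=\Gamma(Ib,Ia)=0$ on $J$. A partition of unity extends this to all pairs with disjoint supports.

For $t\in J$, the form $(a,b)\mapsto\Gamma(Ia,Ib)'(t)$ is therefore locally $\sum_{j\le m}\langle c_j,ab^{(j)}\rangle$. It is also bounded by $C\|a\|_\infty\|b\|_\infty$. Substituting $(ae^{-i\omega x},be^{i\omega x})$ gives a bounded polynomial in $\omega$ with leading coefficient $i^m\langle c_m,ab\rangle$. Hence all terms with $j\ge1$ vanish, and
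$$\Gamma(Ia,Ib)'=\Psi(ab)\quad\text{on }J,$$
where $g\mapsto\Psi g(t)$ is a measure supported at or before $t$.

*Step 2: $\Psi$ commutes with translations.* Take $v,w\in\mathcal D(J)$ and $t\in J$. Choose $e\in\mathcal D(J)$ equal to one on an open interval containing $t$ and both supports. By (a) and inertness, $L_eu=u'$ on $[0,t]$ for both $u=w$ and $u=L_vw$. Lemma 1(i) then gives $(L_vw)'=L_vw'+L_{v'}w$. Since $t$ was arbitrary,
$$\Gamma(v,w)'=\Gamma(v,w')+\Gamma(v',w)\quad\text{on }J.$$
Differentiating shows that $(\Psi g)'=\Psi(g')$ for $g=v'w'$.

On any interval, these products span the test functions. Taking $w'=1$ on the support of $v$ gives every test function with integral zero, and taking $v=w\neq0$ gives one with nonzero integral. Thus $\Psi$ commutes with differentiation. It follows that $\Psi(g(\cdot-s))(t+s)$ is constant in $s$ as long as the support and the evaluation point stay in $J$.

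*Step 3: determination of $\Psi$.* Suppose first that $\Psi g$ always vanishes to the right of the support of $g$. Then the measure at $t$ is supported at $t$. By Step 2, $\Psi g=\theta g$ for a constant $\theta$, so $J$ is normal.

Otherwise, some $z=\Psi g$ has no zero on an interval $J_1\subset J$ to the right of the support of $g$. Write $g$ as a sum of products $v'w'$ with $v,w$ supported to the left of $J_1$. Lemma 3 shows that $z=\xi'$ for a function $\xi$ that is inert on $J_1$. Hence $\Psi(y'z)=(yz)'$ on $J_1$ for all $y\in\mathcal D(J_1)$.

Given $f\in\mathcal D(J_1)$ and $t\in J_1$, choose $y=I(f/z)$ up to a point beyond $t$. We obtain
$$\Psi f(t)=f(t)+z'(t)\int_0^t\frac{f(s)}{z(s)}\,ds.$$
By Step 2, $z'(t)/z(s)$ depends only on $t-s$ for $s<t$. Letting $s\uparrow t$ shows that $z'/z$ is a constant $c$. Therefore
$$\Psi f(t)=f(t)+c\int_0^te^{c(t-s)}f(s)\,ds.$$
Translation carries this formula to a short interval about $t_0$. There it gives $\Gamma(v,w)'-c\,\Gamma(v,w)=v'w'$, which is (5) with $\theta=1$ and $k'(x)=e^{-cx}$. ∎

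### S4 The interaction at all times

**Lemma 5.** *Every point of $(0,\tau)$ has a normal neighborhood.*

*Proof.* Let $U$ be the open set of such points. We show that it is nonempty and relatively closed.

*$U$ is nonempty.* If $\Gamma(v,w)(t)\ne0$ for some $t<\tau$ and $v,w\in\mathcal D(0,t)$, apply Lemmas 3 and 4. Otherwise, by (a) and Lemma 2, the kernel of $(v,w)\mapsto\Gamma(v,w)(t)$ is supported at $(t,t)$. It is then a finite combination of products $v^{(i)}(t)w^{(j)}(t)$.

For $v=\eta v_0((\cdot-t)/\eta)$, with $v_0$ any test function, (a) bounds this combination by $O(\eta)$. This excludes the terms with $i\ge1$, and the same argument excludes $j\ge1$. So $\Gamma(v,w)=\phi\,vw$, with $\phi$ smooth by (c). Equation (5) holds with $\theta=0$ and $k''=-\phi k'$.

*$U$ is closed.* Let $t_0\in(0,\tau)$ lie in its closure. Choose $h\in\iota+\mathcal D$ close to $\iota$ with $t_1=h(t_0)\in U$, and put $Q=\beta(h)$. Choose $u\in\mathcal S$ with $Qu(t_0)=1$.

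By (5), $1/k'$ is inert near $t_1$. Let $\chi_\eta$ be a cutoff equal to one on $J_1=(t_1-\eta,t_1+\eta)$, supported within $2\eta$ of $t_1$, with $|\chi_\eta'|\le C/\eta$. Put
$$z=u+\chi_\eta\Big(\frac{k'(t_1)u(t_1)}{k'}-u\Big).$$
The expression in parentheses vanishes at $t_1$, so $\|z-u\|$ stays bounded as $\eta\to0$. Also, $z-u$ vanishes before $t_1-2\eta$. Lemma 1(ii) gives $Q(z-u)(t_0)=O(\eta)$. Fix $\eta$ small enough that $\xi=Qz$ is nonzero at $t_0$.

We claim that $\xi$ is inert on $J=h^{-1}(J_1)$. Every element of $\mathcal D(J)$ is $\hat y$ for some $y\in\mathcal D(J_1)$. Since $z$ is inert on $J_1$, $L_yz$ vanishes on $[0,\sup J_1)$. Hence $L_{\hat y}\xi=QL_yz$ vanishes on $J$.

Next, $Q^{-1}\hat y$ belongs to $\mathcal S$ and vanishes up to a point inside $J_1$. Inertness and (a) show that $\{Q^{-1}\hat y,z\}$ vanishes on $[0,\sup J_1)$. Hence $\{\hat y,\xi\}=Q\{Q^{-1}\hat y,z\}$ vanishes on $J$. This proves the claim, and Lemma 4 gives $t_0\in U$. ∎

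**Lemma 6.** *There are a unique constant $\theta$ and a smooth $k$ on $(0,\infty)$ with $k'>0$, unique up to an increasing affine map, such that (5) holds almost everywhere on $(0,\tau)$ for every $\tau$ and all $v,w\in V_\tau$. Moreover,*
$$\big(k'\,\Gamma(v,w)+k''vw\big)(t)=\theta\int_0^t\frac{(k'v)'(k'w)'}{k'}\tag{6}$$
*if $v,w$ vanish near zero. If $\theta=0$, the left side vanishes for all $v,w$. If $\theta\ne0$, then $k(0+)$ is finite.*

*Proof.* On a normal interval, take $v=\eta v_0((\cdot-t)/\eta)$ with $v_0'(0)=1$. By (5) and (a), $\Gamma(v,v)'(t)\to\theta$ as $\eta\to0$. Thus $\Gamma$ determines $\theta$.

It also determines $k''/k'$. If $\theta=0$, then $\Gamma(v,w)=-(k''/k')vw$. If $\theta\ne0$ and $v\neq0$, then $\Gamma(v,v)$ is a nonzero multiple of $1/k'$ just to the right of the support of $v$. The local descriptions therefore agree on overlaps and, by R3, across horizons. They define a single $\theta$ and a single $k$.

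Let $v,w$ be test functions on one normal interval. To the right of their supports, $\xi=\Gamma(v,w)$ is inert. In the scale $k$, inertness on a normal interval gives $\theta y'\tilde\xi'=(y\tilde\xi')'$, where $\tilde\xi=k_*\xi$. Taking $y=1$ near a point shows that $\tilde\xi''=0$. Since $\tilde\xi$ is constant immediately after the supports, it remains constant. So (6) holds at all times for these $v,w$.

For general $v,w\in\mathcal D$, take a partition of unity so fine that any two pieces either have disjoint supports or lie in a common normal interval. Lemma 2 then gives (6).

Given $t<\tau$, any element of $V_\tau$ can be approximated on $[0,t]$ by elements of $\mathcal D$ whose derivatives converge boundedly and almost everywhere. By (b), the increment of (6) over $[s,t]$, $s>0$, passes to the limit. This gives (5) for all $v,w$. Equation (6) itself passes to the limit if $\theta=0$. It also does so if $v,w$ vanish near zero, because the approximations can then be chosen to vanish on a fixed neighborhood of zero.

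Finally, let $v_n$ be sawtooth functions supported on $[s,t]$, with slopes $\pm1$ and heights tending to zero. By (6),
$$k'(t)\,\Gamma(v_n,v_n)(t)\to\theta\{k(t)-k(s)\}.$$
By (a), the left side is bounded independently of $s$. Hence $k(0+)$ is finite if $\theta\ne0$. ∎

### S5 Proof of Theorem 1

Take $k$ from Lemma 6 and set $p=1-\theta$. For every $s>0$, $\Phi$ is a smooth map from $\mathcal L_\tau$ to $L^\infty(s,\tau)$. For $p\neq1$, writing $\ell=(k\circ F)'$, its derivatives are
$$d\Phi(F)u=\ell^{p-1}\{k'(F)u\}',$$
$$d^2\Phi(F)[v,w]=\ell^{p-1}\{k''(F)vw\}'-\theta\,\ell^{p-2}\{k'(F)v\}'\{k'(F)w\}'.$$
The last identity in (3), with $h=F$, transfers Lemma 6 to $\Gamma_F$. It gives
$$d^2\Phi(F)[v,w]+d\Phi(F)\,\Gamma_F(v,w)=0.\tag{7}$$
For $p=1$, equation (7) follows in the same way from $k'\Gamma(v,w)+k''vw=0$.

Choose a ball $\mathcal B$ about any curve such that $T$ is defined on $\mathcal B^3$. Choose a smaller ball $\mathcal B_0$ about that curve with $T(\mathcal B_0^3)\subset\mathcal B$. If $T$ is unrestricted, take $\mathcal B=\mathcal B_0=\mathcal L_\tau$.

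Let $F_r$ be the segment from $G$ to $F$ in $\mathcal B$, and put $u_r=P_{F_r,G}u$. By (3), $\dot u_r=\Gamma_{F_r}(\dot F_r,u_r)$, where dots denote derivatives in $r$. By (7), $d\Phi(F_r)u_r$ is constant. Hence
$$d\Phi(F)\,P_{F,G}=d\Phi(G),\qquad F,G\in\mathcal B.$$
Now take $F,G,H\in\mathcal B_0$. Let $H_r$ be the segment from $G$ to $H$, and put $D_r=T(F,G,H_r)$. The second identity in R2 gives $\dot D_r=P_{D_r,H_r}\dot H_r$. Thus $\Phi(D_r)-\Phi(H_r)$ is constant. Since $D_0=F$, this proves (1). For an unrestricted rule, it proves (1) for all triples.

Differentiating (1) twice recovers (5). Uniqueness and the assertion about $k(0+)$ therefore follow from Lemma 6.

For the converse with $k=\kappa$, the map $\Phi$ is a diffeomorphism from $\mathcal L_\tau$ onto an open subset of $L^\infty(0,\tau)$, or of $V_\tau$ when $p=1$. It commutes with restriction, and $\Phi(F\circ h)$ is an affine function of $\Phi(F)$. So $T=\Phi^{-1}\{\Phi(F)-\Phi(G)+\Phi(H)\}$ is smooth and satisfies R1–R4 on its natural domain. Dominated convergence gives the rest of R5.

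For $k=\log\kappa$ and $p=1$, write $f,g,h,d$ for the compositions of $F,G,H,D$ with $\kappa$. Then $d=fh/g$, and
$$d'=f'\,\frac hg+h'\,\frac fg-g'\,\frac fg\,\frac hg.$$
The map $u\mapsto u/\iota$ is bounded from $V_\tau$ to $L^\infty$. Hence this expression is smooth in $(f,g,h)$, and it is bounded away from zero near the diagonal. The other requirements follow directly from the pointwise formula. ∎

### S6 Proofs of Theorem 2 and Corollary 1

*Theorem 2.* For an unrestricted rule, (1) holds for all triples. Take $F=H=\iota$. Let $G=\iota$ up to a time $t_1\in(0,\tau)$, with slope $b$ afterwards.

If $p\ne0$, then for almost every $t>t_1$,
$$\{(k\circ D)'(t)\}^p=2k'(t)^p-b^pk'(G(t))^p.$$
When $b^p>2$, the right side is negative just after $t_1$, which is impossible. Thus $p=0$, and (1) is (2). For the same triple and $b\le1$, equation (2) gives $k\{D(\tau)\}\ge c/b$, with $c>0$ independent of $b$. So $k$ is unbounded.

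Conversely, if $k$ is a diffeomorphism of $[0,\infty)$ and $p=0$, then $\Phi$ maps onto $L^\infty(0,\tau)$. The rule is therefore unrestricted.

Suppose that R6 also holds, and take $0\ne v\in\mathcal D(0,s)$. The curves $\iota+\varepsilon v$ and $\iota$ have the same hazard after $s$. By R6, R1 and (4), $\Gamma(v,v)$ is constant after $s$. By (6), it is a nonzero multiple of $1/k'$ there. Since $s$ and $\tau$ are arbitrary, $k$ is linear. The resulting rule $D'=F'H'/G'$ clearly satisfies R6. ∎

*Corollary 1.* For $p=1$, use (1) and the monotonicity of $k$. For $p\ne1$, R4 lets us take $G=\iota$. Choose a nonzero $w\le0$ in $\mathcal D(0,t)$ and put $v=\operatorname{sign}(\theta)w$. Then $\Gamma(v,w)(t)>0$ by (6).

By (4), the curves $F=\iota+\varepsilon v$ and $H=\iota+\varepsilon w\le G$ give $D(t)>F(t)$ for small $\varepsilon>0$. Multiplying $H$ by a constant slightly below one preserves this inequality and makes $H<G$ on $(0,\tau]$. ∎

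### S7 Proofs of Theorem 3 and Proposition 1

*Theorem 3.* Take $\delta$ small enough that (1) holds on $\mathcal B_\delta^3$. If $p=1$, the target is a Lipschitz function of the three risks at time $t$, which range over a compact box. Substituting the sample proportions, projected onto that box, gives error $O(n^{-1/2})$.

Let $p\ne1$. Let $s_m$ alternate between $1$ and $-1$ on $2m$ equal subintervals of $[t/2,t]$ and vanish elsewhere. For a small fixed $\varepsilon>0$, define $F_m\in\mathcal B_\delta$ by $F_m'=G_0'(1+\varepsilon s_m)$. Then $F_m\to G_0$ uniformly. For $D_m=T(F_m,G_0,F_m)$, equation (1) gives
$$k\{D_m(t)\}-k\{G_0(t)\}\to\Big(\frac{c(\varepsilon)+c(-\varepsilon)}2-1\Big)\big[k\{G_0(t)\}-k\{G_0(t/2)\}\big].$$
Here $c(\varepsilon)=\{2(1+\varepsilon)^p-1\}^{1/p}$, or $(1+\varepsilon)^2$ if $p=0$. In both cases,
$$c(\varepsilon)=1+2\varepsilon+(1-p)\varepsilon^2+O(\varepsilon^3),$$
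so the limit is nonzero. The transported risks $\rho_m$ thus converge to a value $\rho_\infty$ different from the risk $\rho_0$ at $(G_0,G_0,G_0)$.

Consider the densities of $\min(Y,\tau)$ with respect to Lebesgue measure plus a point mass at $\tau$. Under $F_m$ they are uniformly bounded and converge weak-$*$ to the density under $G_0$. For fixed $n$, the same holds for the joint densities, because sums of product functions are dense in $L^1$.

Every estimator with values in $[0,1]$ therefore satisfies $\mathrm E_m|\widehat\mu-\rho_m|\to\mathrm E_0|\widehat\mu-\rho_\infty|$. Its maximal error is at least
$$\max\{\mathrm E_0|\widehat\mu-\rho_\infty|,\ \mathrm E_0|\widehat\mu-\rho_0|\}\ge|\rho_\infty-\rho_0|/2,$$
which does not depend on $n$. Restricting estimators to $[0,1]$ loses nothing. The final assertion follows from Theorem 2. ∎

*Proposition 1.* Condition on the training data for one fold. Independent censoring gives
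$$\mathrm E[\widehat m(O)\mid X]=\pi\widehat r-\sum_j\int_0^t\widehat\alpha_jq_j(\widehat\lambda_j-\lambda_j)\,du.$$
Taylor's theorem and the bounds on the hazards give
$$\pi(\widehat r-r)=\sum_j\int_0^t\alpha_jq_j(\widehat\lambda_j-\lambda_j)\,du+O\Big(\sum_j\int_0^t(\widehat\lambda_j-\lambda_j)^2du\Big).$$
By the Cauchy–Schwarz inequality, $\mathrm E\,\widehat m-\zeta\mu_2(t)=o_P(n^{-1/2})$.

Also, $\widehat m-m=o_P(1)$ in $L^2(P)$, because $N$ has at most one jump and a bounded intensity. Chebyshev's inequality within each fold then gives $n^{-1}\sum_i(\widehat m-m)(O_i)=o_P(n^{-1/2})$. The central limit theorem and Slutsky's lemma complete the proof. ∎

## REFERENCES

1. Ung L, Wang G, Haneuse S, Hernandez-Diaz S, Hernán MA, Dahabreh IJ. Constructing external comparator groups via transportability in mean or in effect measure. arXiv:2604.19977 (2026).
2. Robertson SE, Wen L, Ung L, Steingrimsson JA, Dahabreh IJ. Transportability methods for failure-time outcomes under assumptions for relative effect measures. arXiv:2610.02041 (2026).
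3. Hernán MA. The hazards of hazard ratios. *Epidemiology* 21, 13–15 (2010).
4. Martinussen T, Vansteelandt S, Andersen PK. Subtleties in the interpretation of hazard contrasts. *Lifetime Data Analysis* 26, 833–855 (2020).
5. Aczél J. *Lectures on Functional Equations and Their Applications*. Academic Press (1966).
6. Richardson TS, Robins JM, Wang L. On modeling and estimation for the relative risk and risk difference. *Journal of the American Statistical Association* 112, 1121–1130 (2017).
7. Colnet B, Josse J, Varoquaux G, Scornet E. Risk ratio, odds ratio, risk difference… Which causal measure is easier to generalize? arXiv:2303.16008 (2023).
8. Roth J, Sant'Anna PHC. When is parallel trends sensitive to functional form? *Econometrica* 91, 737–747 (2023).
9. Athey S, Imbens GW. Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74, 431–497 (2006).
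10. Fernández-Val I, Meier J, van Vuuren A, Vella F. A simple distributional difference-in-differences estimator for univariate and bivariate outcomes. arXiv:2409.02311 (2024).
11. Tchetgen Tchetgen EJ, Park C, Richardson DB. Universal difference-in-differences for causal inference in epidemiology. *Epidemiology* 35, 16–22 (2024).
12. Deaner B, Ku H. Causal duration analysis with diff-in-diff. arXiv:2405.05220 (2024).
13. Zeng D, Lin DY. Maximum likelihood estimation in semiparametric regression models with censored data. *Journal of the Royal Statistical Society B* 69, 507–564 (2007).
14. Amari S. *Differential-Geometrical Methods in Statistics*. Springer (1985).
15. Čencov NN. *Statistical Decision Rules and Optimal Inference*. American Mathematical Society (1982).
16. Bauer M, Bruveris M, Michor PW. Uniqueness of the Fisher–Rao metric on the space of smooth densities. *Bulletin of the London Mathematical Society* 48, 499–506 (2016).
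17. Le Cam L, Schwartz L. A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics* 31, 140–150 (1960).
18. Chernozhukov V, et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68 (2018).
19. Hörmander L. *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer (1990).
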